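\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}

\begin{document}

\title[Short proofs for the breakdown frontier]{Short Proofs for the Breakdown Frontier of a Stochastic Frontier Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives short proofs of the two main results of Acerenza and Rosas (2026): the bounds on technical efficiency when the inefficiency and noise densities are misspecified, and the consistency of the smoothed estimator of the breakdown frontier. We obtain the bounds by integrating one chain of inequalities, which also justifies the finite denominator used to define the frontier. We then obtain consistency from the fact that the frontier equation decreases at least linearly in the noise relaxation. The argument needs no Taylor expansion and no auxiliary sequence of roots, and it removes the monotonicity hypothesis and both rate conditions of the original statement. Finally, we note that it covers the Normal-Exponential and Normal-Half Normal cases and yields a rate of convergence.
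\end{abstract}

\maketitle

{\footnotesize \textbf{Keywords}: Stochastic Frontier Analysis, Breakdown Frontier, Technical Efficiency, Monotone Estimating Equations.}

\section{Introduction}

This paper revisits the proofs behind breakdown-frontier analysis of stochastic frontier models. We ask which features of the problem are needed to bound technical efficiency and to estimate the resulting frontier. The model goes back to \cite{aigner1977} and \cite{meeusen1977}, and the practice of measuring efficiency by conditioning on the composite error to \cite{jondrow1982} and \cite{battese1988}. Breakdown frontiers, developed by \cite{masten2020} from the breakdown point of \cite{horowitz1995}, record how far several assumptions can be weakened together before a conclusion is lost.

\cite{acerenza2026}, henceforth AR, connect the two literatures through two main results. Their Lemma 1 bounds technical efficiency when the inefficiency and noise densities lie within sup-norm distances \(c\) and \(b\) of a parametric benchmark. Equating the lower bound to a threshold \(\tau_0\) defines the frontier, and their Lemma 2 shows that a smoothed plug-in estimator of it is consistent. We know of no proofs other than theirs. We prove both results, under the same numbers, in slightly stronger form.

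The larger simplification concerns consistency. AR proceed in three steps. They show that the smoothed population equation converges, deduce that its roots converge, and compare these roots with the estimator through a mean-value expansion, which requires control of derivatives as the smoothing vanishes. We keep the dominated-convergence idea of their first step and replace the other two by one inequality. The function whose zero defines the frontier falls in \(b\) at rate at least \(\tau_0\), for every parameter value and every amount of smoothing. The estimation error is therefore at most \(1/\tau_0\) times the absolute value of the estimated function at a single, fixed point.

For the bounds, the underlying idea is that of AR and the saving is more modest. We work directly with the joint density and skip their intermediate envelopes for conditional densities. This also closes a gap. The lower bound in their Lemma 1 equals zero whenever \(b\) and \(c\) are both positive, because its denominator diverges. Their frontier is computed with a different, finite denominator, and our proof shows that this one is valid.

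The tools are classical. Bounding posterior expectations by envelopes is standard in robust Bayesian analysis \citep{derobertis1981,lavine1991}. Using monotonicity to obtain consistency of a root is familiar from \cite{huber1964} and \citet[Lemma 5.10]{vaart1998}. The smoothed positive part is written as an integrated logistic function in \cite{chen1995}. Our contribution is to observe that the AR equation is automatically monotone, with an explicit slope, and that this suffices. No result of these papers is used in the proofs.

Section 2 sets out the model and states the two lemmas. Section 3 draws a consequence for the application in AR, Section 4 records two extensions, and Section 5 concludes. Both lemmas are proved in Appendix \ref{AppProofs}.

\section{Framework}

\subsection{Set-up and the efficiency parameter}

Log output satisfies
\[
y_i=f(\theta_x,x_i)+\varepsilon_i,\qquad \varepsilon_i=v_i-u_i,
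\]
with noise \(v_i\) and inefficiency \(u_i\geq0\). Fix a value \(\varepsilon\) of the composite error and abbreviate the true densities by
\[
p^*(u):=f_{u_i}(u),\qquad q^*(u):=f_{v_i\mid u_i}(\varepsilon+u\mid u).
\]
Integrals without limits are taken with respect to \(du\) over \([0,\infty)\). The joint density of \((u_i,\varepsilon_i)\) at \((u,\varepsilon)\) is \(p^*(u)q^*(u)\), so technical efficiency is
\begin{equation}\label{EqTE}
TE(\varepsilon):=E[\exp(-u_i)\mid\varepsilon_i=\varepsilon]
=\frac{\int e^{-u}p^*q^*}{\int p^*q^*}.
\end{equation}
As in AR, this is the version given by Bayes' rule, at points where the denominator is positive and finite.

\subsection{The relaxed distributional assumptions}

The researcher specifies benchmark densities \(f_{u_i}(u;\theta_u)\) and \(f_{v_i\mid u_i}(v\mid u;\theta_v)\), together with tolerances \(c,b\geq0\). The following is Assumption 1 of AR.

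\begin{assumption}[Parametric distance]\label{AsDist}
For all \(u\geq0\) and \(v\in\mathbb R\),
\[
\big|f_{u_i}(u)-f_{u_i}(u;\theta_u)\big|\leq c,\qquad
\big|f_{v_i\mid u_i}(v\mid u)-f_{v_i\mid u_i}(v\mid u;\theta_v)\big|\leq b.
\]
\end{assumption}

Write \(p(u):=f_{u_i}(u;\theta_u)\) and \(q(u):=f_{v_i\mid u_i}(\varepsilon+u\mid u;\theta_v)\). The assumption gives \(|p^*-p|\leq c\) and \(|q^*-q|\leq b\).

\subsection{Bounds for technical efficiency under the relaxation}

With \(x_+:=\max\{x,0\}\), the four envelope integrals of AR are
\begin{align*}
\underline N&:=\int e^{-u}(p-c)_+(q-b)_+, &
\overline N&:=\int e^{-u}(p+c)(q+b),\\
\underline D&:=\int (p-c)_+(q-b)_+, &
\overline D&:=\int (p+c)(q+b).
\end{align*}
We also use
\[
D:=\int(p+c)q+b.
\]

\begin{lemma}\label{LemmaBounds}
Under Assumption \ref{AsDist}, if \(\underline D>0\), then
\begin{equation}\label{EqBounds}
\frac{\underline N}{\overline D}\leq\frac{\underline N}{D}\leq TE(\varepsilon)\leq\frac{\overline N}{\underline D}.
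\end{equation}
\end{lemma}

The outer bounds are Lemma 1 of AR. The additional term matters because \(\overline D=D+\int bc\), which is infinite when \(bc>0\). AR identify \(\overline D\) with \(D\) when passing to their display (2.2), and use \(D\) from then on. Lemma \ref{LemmaBounds} shows that the display is nevertheless correct. It is proved in Appendix \ref{AppProofs}.

\subsection{The Normal--Truncated Normal model: from the lower bound to the breakdown frontier}

Let the benchmark have independent components \(u_i\sim TN(\mu,\sigma_u^2)\) and \(v_i\sim N(0,\sigma_v^2)\). With \(\phi\) and \(\Phi\) the standard normal density and distribution function,
\[
p(u)=\frac{\phi\big((u-\mu)/\sigma_u\big)}{\sigma_u\Phi(\mu/\sigma_u)},\qquad
q(u)=\frac{\phi\big((\varepsilon+u)/\sigma_v\big)}{\sigma_v}.
\]
These depend on the parameter \(\vartheta=(\theta_x,\mu,\sigma_v,\sigma_u)\), where \(\sigma_v,\sigma_u>0\). Its population value is denoted \(\vartheta_0\).

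Fix \(\tau_0\in[0,1]\). By Lemma \ref{LemmaBounds}, the conclusion \(TE(\varepsilon)\geq\tau_0\) holds on the robust region \(\{(c,b):\underline N/D\geq\tau_0\}\). For a given \(c\geq0\), the breakdown frontier \(b_0=b(c,\tau_0)\) is the solution in \(b\) of
\begin{equation}\label{EqFrontier}
\underline N-\tau_0D=0\qquad\text{at }\vartheta=\vartheta_0.
\end{equation}
Below, \(c\) and \(\tau_0\) are fixed and omitted from the notation.

\subsection{The Normal--Truncated Normal model continued: estimating the breakdown frontier}

The estimator of AR uses two smoothing maps. For \(\eta,\kappa>0\), \(\beta\in\mathbb R\) and \(x,a\geq0\), they are
\[
B_\eta(\beta):=\eta\log\big(1+e^{\beta/\eta}\big),\qquad
S_\kappa(x;a):=B_\kappa(x-a)-B_\kappa(-a).
\]
Put \(S_0(x;a):=(x-a)_+\), and for \(\kappa,b\geq0\) define
\begin{equation}\label{EqG}
G_\kappa(b;\vartheta):=\int\Big[e^{-u}S_\kappa(p;c)\,S_\kappa(q;b)-\tau_0(p+c)q\Big]-\tau_0b.
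\end{equation}
For \(\kappa>0\) this is the function in display (2.10) of AR, and \eqref{EqFrontier} reads \(G_0(b;\vartheta_0)=0\). Given an estimator \(\widehat\vartheta_n\) and positive sequences \(\kappa_n\) and \(\eta_n\), the frontier estimator is
\begin{equation}\label{EqEstimator}
\widehat b_n:=B_{\eta_n}(\widehat\beta_n),
\qquad\text{where }\widehat\beta_n\text{ solves }\quad
G_{\kappa_n}\big(B_{\eta_n}(\beta);\widehat\vartheta_n\big)=0.
\end{equation}
We set \(\widehat b_n=0\) if there is no solution. AR take \(\widehat\vartheta_n\) to be the maximum-likelihood estimator and maintain regularity conditions under which it is consistent and asymptotically normal. We use only its consistency.

\subsubsection{Which conditions does consistency need?}

Beyond a well-defined positive frontier, it is enough that \(\kappa_n\) vanishes.

\begin{lemma}\label{LemmaConsistency}
Suppose that \eqref{EqFrontier} has a unique solution \(b_0\in(0,\infty)\) and that \(\widehat\vartheta_n\xrightarrow{p}\vartheta_0\). Let \(\kappa_n\to0\), and let \(\eta_n>0\) be arbitrary. Then \(\widehat\beta_n\) exists and is unique with probability tending to one, and
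\[
\widehat b_n\xrightarrow{p}b_0.
\]
\end{lemma}

This contains Lemma 2 of AR, which assumes in addition that \(G_\kappa\) is strictly decreasing near \(b_0\) uniformly for small \(\kappa\), that \(\eta_n\downarrow0\), and that \(\sqrt n\kappa_n\to\infty\) and \(\sqrt n\eta_n\to\infty\). Appendix \ref{AppProofs} gives the proof.

\section{The Empirical Illustration Revisited}

In their application to Philippine rice producers, AR find a frontier equal to zero whenever the threshold is the benchmark efficiency \(\tau_0=\int e^{-u}pq\big/\int pq\). Formula \eqref{EqG} explains this. Since \(0\leq S_\kappa(x;a)\leq x\) by \eqref{EqLogistic} below, that threshold gives
\[
G_\kappa(b;\vartheta)\leq\int e^{-u}pq-\tau_0\int(p+c)q-\tau_0b
=-\tau_0\Big(c\int q+b\Big),
\]
which is negative unless \(c=b=0\). The collapse therefore occurs at every parameter value, and hence in every dataset. Only thresholds below the benchmark efficiency can produce the positive frontiers to which Lemma \ref{LemmaConsistency} applies.

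\section{Further remarks}

\subsection{Other null models and heteroskedasticity}

The proof of Lemma \ref{LemmaConsistency} uses two properties of the benchmark. First, \(p(u)\) and \(q(u)\) are continuous in \(\vartheta\). Second, \(p\leq M\) and \(q\leq Me^{-u}\) for a constant \(M\), locally uniformly in \(\vartheta\). Both hold in the Normal--Half-Normal model, where \(\mu=0\), and in the Normal--Exponential model, where \(p(u)=\lambda e^{-\lambda u}\leq\lambda\). They also hold under heteroskedasticity at a fixed covariate value, provided the location and the positive scales are continuous in \(\vartheta\). The lemma applies in all these cases.

\subsection{A rate of convergence}

From \(0\leq B_\kappa(z)-z_+\leq\kappa\log2\) we get \(|S_\kappa-S_0|\leq\kappa\log2\), and so
\[
|G_\kappa(b;\vartheta)-G_0(b;\vartheta)|\leq\kappa\log2\int(p+q)\leq2\kappa\log2.
\]
On a small ball around \(\vartheta_0\), the functions \(p\) and \(e^uq\) and their gradients in \(\vartheta\) are bounded uniformly in \(u\), because of their Gaussian tails. Since \(x\mapsto x_+\) is Lipschitz, \(G_0(b_0;\cdot)\) is Lipschitz on that ball. Inequality \eqref{EqError} below then gives
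\[
\widehat b_n-b_0=O_p\big(\kappa_n+\|\widehat\vartheta_n-\vartheta_0\|\big).
\]
In particular, \(\widehat b_n\) inherits \(\sqrt n\)-consistency from \(\widehat\vartheta_n\) when \(\kappa_n=O(n^{-1/2})\).

\section{Conclusions}

Each main result of AR reduces to one observation. For the bounds, the joint density lies between two envelopes, and the unit mass of the true inefficiency density keeps the denominator finite. For consistency, the frontier function is a nonincreasing function of \(b\) minus \(\tau_0b\), so its zero is controlled by its value at one point. The parameter \(\eta_n\) only relabels the unknown and does not affect \(\widehat b_n\). We make no claim that the bounds are sharp, and we have not revisited the delta-method and bootstrap procedures that AR give for fixed smoothing parameters.

\appendix

\section{Proofs of the main results}\label{AppProofs}

\begin{proof}[Proof of Lemma \ref{LemmaBounds}]
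Since \(p^*,q^*,q\geq0\), Assumption \ref{AsDist} gives
\[
(p-c)_+(q-b)_+\;\leq\;p^*q^*\;\leq\;(p+c)q+bp^*\;\leq\;(p+c)(q+b).
\]
Integrate once against \(du\), using \(\int p^*=1\), and once against \(e^{-u}du\):
\[
0<\underline D\leq\int p^*q^*\leq D\leq\overline D,
\qquad
\underline N\leq\int e^{-u}p^*q^*\leq\overline N.
\]
Substituting in \eqref{EqTE} gives \eqref{EqBounds}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{LemmaConsistency}]
We have \(\tau_0>0\), since otherwise every \(b\geq\sup q\) would solve \eqref{EqFrontier}. By the fundamental theorem of calculus,
\begin{equation}\label{EqLogistic}
S_\kappa(x;a)=\int_0^x\frac{dt}{1+e^{(a-t)/\kappa}},
\end{equation}
where the integrand is read as \(\mathbf 1\{t>a\}\) when \(\kappa=0\). Hence \(S_\kappa(x;a)\) lies in \([0,x]\), is nonincreasing in \(a\), and, by bounded convergence, is continuous in \((\kappa,x,a)\in[0,\infty)^3\).

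The integrand in \eqref{EqG} is therefore continuous in \((\kappa,b,\vartheta)\), and its absolute value is at most
\[
(p+c)q\leq\Big(\frac{1}{\sigma_u\Phi(\mu/\sigma_u)}+c\Big)\frac{e^{\sigma_v^2/2-\varepsilon}}{\sigma_v}\,e^{-u},
\]
where we used \(s^2/(2\sigma_v^2)\geq s-\sigma_v^2/2\) with \(s=\varepsilon+u\). The coefficient of \(e^{-u}\) is locally bounded in \(\vartheta\). By dominated convergence, \(G_\kappa(b;\vartheta)\) is jointly continuous in \((\kappa,b,\vartheta)\), including at \(\kappa=0\). Writing \(g_n(b):=G_{\kappa_n}(b;\widehat\vartheta_n)\), the continuous mapping theorem gives
\[
g_n(b_0)\xrightarrow{p}G_0(b_0;\vartheta_0)=0.
\]

The integrand in \eqref{EqG} is also nonincreasing in \(b\), so
\begin{equation}\label{EqSlope}
g_n(b)-g_n(b')\geq\tau_0(b'-b)\qquad\text{for }0\leq b\leq b'.
\end{equation}
With probability tending to one, \(|g_n(b_0)|<\tau_0b_0\). On this event \eqref{EqSlope} gives \(g_n(0)>0>g_n(2b_0)\), so the continuous, strictly decreasing function \(g_n\) has exactly one zero, which is positive. Because \(B_{\eta_n}\) is a bijection from \(\mathbb R\) onto \((0,\infty)\), the solution \(\widehat\beta_n\) exists and is unique, and \(\widehat b_n\) is that zero. Applying \eqref{EqSlope} to the pair \(\widehat b_n,b_0\) yields
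\begin{equation}\label{EqError}
|\widehat b_n-b_0|\leq\frac{|g_n(b_0)|}{\tau_0}\xrightarrow{p}0.
\end{equation}
\end{proof}

\end{document}
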